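# Sharp error bounds for a general estimator of the extreme value index: applications to conditional, contaminated and heteroscedastic extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes (2015) considered estimators of a survival function whose relative error vanishes at rate $\tau_n$ between two tail probabilities with a fixed ratio. Under a second-order condition, he turned any such estimator into an estimator of the extreme value index $\gamma\in\mathbb R$ with the same rate. We find the best possible bound for this operation. Suppose that the logarithmic error is at most $\tau$ on a range of tail probabilities of logarithmic length $L$. We construct a functional, not depending on $\tau$, whose error is at most $\kappa(\gamma,L)\tau$ plus explicit bias terms. In the worst case no functional does better. Both statements hold up to a factor that tends to one when the errors are small compared with $L$. The coefficient $\kappa$ is explicit: $\kappa(0,L)=16/L^2$, and $\kappa(\gamma,L)\sim2|\gamma|/L$ as $L\to\infty$ for $\gamma\neq0$. Given a non-decreasing bound on the error, a second functional selects the range itself. Its rate is optimal for bias envelopes that decay at most geometrically. We deduce a necessary and sufficient condition on the error bound for consistent estimation on all domains of attraction. Three models with independent observations serve as applications.

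**Keywords.** Extreme value index, optimal recovery, minimax error, conditional extremes, heteroscedastic extremes.

**AMS Subject Classifications.** 62G05; 62G20; 62G32; 62C20.

## 1 Introduction

The distribution whose extremes are of interest is often not the one that was sampled. The data may come from neighbouring values of a covariate, from a changing environment or from a contaminated source. One then has only an approximation of the survival function $S$, and one would like to know what it says about the tail of $S$.

Write $S^{\leftarrow}(\alpha)=\inf\{y:S(y)\le\alpha\}$ and $V(t)=S^{\leftarrow}(e^{-t})$. We call $t$ the *level*. The function $S$ belongs to a maximum domain of attraction if and only if there are $\gamma\in\mathbb R$ and a positive function $a$ such that

$$\lim_{t\to\infty}\frac{V(t+u)-V(t)}{a(e^t)}=h_\gamma(u):=\int_0^ue^{\gamma v}dv,\qquad u\in\mathbb R\tag{1}$$

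(see [14, Theorem 1.1.6]). We then write $S\in\mathcal{ERV}(\gamma)$, and $\gamma$ is the extreme value index. The generalized Pareto distributions are those for which $V=\mu+\sigma h_\gamma$ with $\sigma>0$.

**Classical extreme value model** For an i.i.d. sample from $S$, Pickands [20] estimates $\gamma$ from three quantiles, and Drees [9] treats smooth location and scale invariant functionals of the empirical tail quantile function. For $\gamma>0$, data-driven thresholds with non-asymptotic guarantees are given in [2, 4, 16], and outliers among the largest observations are handled in [1].

**Non classical extreme value models** Conditional extremes are studied for instance in [5, 23], and asymptotically proportional tails in [10]. More recently, Einmahl and He [11] and Daouia, Hachem and Stupfler [6] obtained limit laws for very heterogeneous observations whose average distribution is heavy-tailed. The index they estimate is that of the average distribution.

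The closest work is that of Gardes [12], whose main theorem assumes no sampling scheme. Let $\hat S_n$ estimate $S$, fix $\eta\in(0,1)$ and let $\alpha_n,\tau_n\to0$. His conditions are the following.

**(A.1)** The error in (1) at $t=\ln(1/\alpha_n)$ is $o(\tau_n)$, uniformly for $u$ in a neighbourhood of $[0,\ln(1/\eta)]$. Moreover $a(1/\alpha_n)/S^{\leftarrow}(\alpha_n)-\max(\gamma,0)=o(\tau_n)$.

**(A.2)** If $\{y_n(u)-S^{\leftarrow}(u\alpha_n)\}/a(1/\alpha_n)\to0$ for every $u\in[\eta,1]$, then $\sup_{u\in[\eta,1]}|\hat S_n(y_n(u))/S(y_n(u))-1|=\mathcal O_{\mathbb P}(\tau_n)$.

For positive variables, [12, Theorem 1] states that a moment-type functional of $\hat S_n$ then estimates $\gamma$ with error $\mathcal O_{\mathbb P}(\tau_n)$. It gives no constant and no lower bound. It requires $\eta$ to be fixed and the relative error to vanish, and it leaves the choice of $\alpha_n$ open.

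**Purpose of the paper** We keep this generality and remove these limitations.

- Theorem 1 is a non-asymptotic bound for every $\gamma\in\mathbb R$ and every $L=\ln(1/\eta)$, valid when the errors are small compared with $L$. When $L\to\infty$, the contribution of the estimation error drops from $\tau_n$ to order $\tau_n/L$, and to order $\tau_n/L^2$ if $\gamma=0$.
- Theorem 2 shows that the leading constants in this bound cannot be improved.
- Theorems 3 and 4 replace $\alpha_n$ and $\eta$ by a known non-decreasing bound on the error. They give the optimal rate for bias envelopes that decay at most geometrically.
- Corollary 2 characterizes the error bounds under which consistent estimation is possible on all domains of attraction. Roughly, $\hat S_n/S\to1$ can be weakened to $\ln\hat S_n/\ln S\to1$, and no further.

To our knowledge these results are new, but several ideas behind them are not. Widely separated levels were used for $\gamma>0$ by de Haan and Resnick [15], and tail approximation on the logarithmic scale was developed by de Valk [7]. The worst-case formulation and the two-point lower bounds come from optimal recovery [8, 19]. Our first functional adapts McShane's extension formula [18]. The second uses Lepski's principle [17] in the intersection-of-intervals form of Goldenshluger and Nemirovski [13].

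Section 2 contains the functionals and the main results, and Section 3 the applications. Section 4 gives examples and Section 5 concludes. All proofs are in Section 6.

## 2 Estimation of the extreme value index

We work in the following framework.

**(F)** $S\in\mathcal{ERV}(\gamma)$ for some $\gamma\in\mathbb R$, and $\hat S:\mathbb R\to[0,1]$ is a non-increasing, right-continuous function computed from the data.

Put $\hat V(t)=\hat S^{\leftarrow}(e^{-t})$, and let $V(t)=-\infty$ for $t\le0$. We shall often use the equivalence

$$V(t)\le y\iff S(y)\le e^{-t},\qquad t>0.\tag{2}$$

### 2.1 Definition of the functional $\mathcal T$

For $x\ne0$, $u\in\mathbb R$ and $p\in[0,1]$, let

$$P_x(u)=\frac{e^{xu}-1}{e^x-1},\qquad Q_x(p)=\frac1x\ln(1-p+pe^x),$$

and let $P_0$ and $Q_0$ be the identity. On $[0,1]$, $Q_x$ is the inverse of $P_x$. Define

$$k(x)=\frac{x^2}{q(x)-1-\ln q(x)},\qquad q(x)=\frac{x}{1-e^{-x}},\qquad k(0)=8,$$

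and

$$\kappa(\gamma,L)=\frac{2k(\gamma L)}{L^2}.$$

Thus $\kappa(0,L)=16/L^2$, while $\kappa(\gamma,L)\sim2|\gamma|/L$ as $|\gamma|L\to\infty$. The denominator of $k$ is the logarithm of Specht's ratio [22]. It appears because $Q_x$ is the logarithm of a power mean; see also [3].

Fix a *window* of levels $[s,s+L]$, with $s,L>0$. For a non-decreasing function $W$, put

$$\Pi(u)=\frac{W(s+uL)-W(s)}{W(s+L)-W(s)},\qquad u\in[0,1],$$

$$D^+(x)=\sup_{u\in[0,1]}\{u-Q_x(\Pi(u))\},\qquad D^-(x)=\sup_{u\in[0,1]}\{Q_x(\Pi(u))-u\}.$$

Both suprema are non-negative. If $W=\mu+\sigma h_\gamma$, then $\Pi=P_{\gamma L}$ and both vanish at $x=\gamma L$. In general, $D^+(x)$ measures the evidence that the index exceeds $x/L$.

Let $\omega(d)=d/(1-18d)$ for $0\le d<1/18$, and $\omega(d)=\infty$ for $d\geq 1/18$. Our functional is

$$\mathcal T(W|s,L)=\frac1L\inf_{x\in\mathbb R}\big\{x+k(x)\,\omega(D^+(x))\big\}.\tag{3}$$

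We set it to zero if $\Pi$ is undefined or the infimum is not finite. It is location and scale invariant. For $W=\hat V$, the variables $u$ and $x$ entering (3) may be restricted to the rationals, so the estimator is measurable. The parameters of [12] correspond to $s=\ln(1/\alpha_n)$ and $L=\ln(1/\eta)$.

### 2.2 Error bound and optimality

Let $\mathcal G(\gamma,A)$ be the set of continuously differentiable $G:\mathbb R\to\mathbb R$ such that $G'>0$ and $t\mapsto\ln G'(t)-\gamma t$ is $A$-Lipschitz. In particular, $\mathcal G(\gamma,0)$ consists of the functions $\mu+\sigma h_\gamma$. We say that $W$ is *$(\gamma,A,b)$-regular* on an interval $I$ if, for some $G\in\mathcal G(\gamma,A)$,

$$G(t-b)\le W(t)\le G(t+b),\qquad t\in I.$$

Here $A\geq0$ allows the local index to drift, and $b\geq0$ allows a non-smooth distortion of the levels. Our conditions are:

**(H.1)** $V$ is $(\gamma,A,b)$-regular on $[s-\tau,s+L+\tau]$.

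**(H.2)** $V(t-\tau)\le\hat V(t)\le V(t+\tau)$ for all $t\in[s,s+L]$.

By Lemma 3, every $S\in\mathcal{ERV}(\gamma)$ satisfies (H.1) with $A$ and $b$ arbitrarily small once $s-\tau$ is large, whatever $L$ is. By (2), condition (H.2) holds if $e^{-\tau}S\le\hat S\le e^\tau S$ on a neighbourhood of $[V(s-\tau),V(s+L+\tau)]$. The number $\tau\geq0$ need not be small.

**Theorem 1.** *Under (F), (H.1) and (H.2), if $\delta:=b+\tau<L/36$, then*

$$\big|\mathcal T(\hat V|s,L)-\gamma\big|\le\frac{A+\kappa(\gamma,L)\,\delta}{1-36\,\delta/L}.\tag{4}$$

The statement is pathwise, so $s$, $L$ and $\tau$ may depend on the data. The functional uses none of $A$, $b$ and $\tau$. The next result shows that, to first order, knowing them would not help.

**Theorem 2.** *Let $\gamma^\circ\in\mathbb R$, $A,b,\tau\ge0$, $s>\tau$ and $L>0$. Put $\delta=b+\tau$ and*

$$\Delta=A+\frac{\kappa(\gamma^\circ,L)\,\delta}{1+18\,\delta/L}.$$

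*There exist $S_-\in\mathcal{ERV}(\gamma^\circ-\Delta)$, $S_+\in\mathcal{ERV}(\gamma^\circ+\Delta)$ and a single survival function $\hat S$ such that (H.1) and (H.2) hold for both $S_-$ and $S_+$. Hence every functional of $\hat S$ has error at least $\Delta$ for one of them.*

*In particular, if $\Delta>0$ and $\delta<L/36$, no functional satisfies (4) with the right-hand side multiplied by a number smaller than $(1-36\delta/L)/(1+36\delta/L)$.*

For a window of fixed length we recover the conclusion of [12, Theorem 1] under weaker hypotheses. Neither positivity nor the second part of (A.1) is needed.

**Corollary 1.** *Under (F), let $\eta\in(0,1)$ and $\alpha_n,\tau_n\to0$. Assume (A.2) and the first part of (A.1), with $\mathcal O(\tau_n)$ in place of $o(\tau_n)$. Then*

$$\mathcal T\big(\hat V_n\,|\ln(1/\alpha_n),\ln(1/\eta)\big)-\gamma=\mathcal O_{\mathbb P}(\tau_n).$$

### 2.3 Choice of the window

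The accuracy of $\hat S$ usually deteriorates as the level grows. We describe this by an *error profile*, that is, a known non-decreasing function $\tau(\cdot):(0,\infty)\to[0,\infty]$. For an integer $j\ge1$, consider the condition

**(H.3)$_j$** $V(t-\tau(t))\le\hat V(t)\le V(t+\tau(t))$ for all $t\ge j$ such that $\tau(t)<\infty$.

The bias is described by the unknown non-increasing function

$$B(t)=\inf\{A+b:\ V\text{ is }(\gamma,A,b)\text{-regular on }[t,\infty)\}.$$

It tends to zero under (F), by Lemma 3. For example, $B(t)=\mathcal O(e^{-\beta t})$ if $V''(t)/V'(t)-\gamma=\mathcal O(e^{-\beta t})$, or if $S/S_0=1+\mathcal O(S_0^\beta)$ in the tail of a generalized Pareto survival function $S_0$.

Call a pair $(j,L)$ of positive integers *admissible* if $\tau(j+2L)\le L/144$. For such a pair, put

$$\hat\gamma_{j,L}=\mathcal T(\hat V|j+L,L),\qquad\gamma^\pm_{j,L}=\hat\gamma_{j,L}\pm3\kappa(\hat\gamma_{j,L},L)\,\tau(j+2L).$$

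Let $\underline\gamma_j=\sup\gamma^-_{i,L}$ and $\overline\gamma_j=\inf\gamma^+_{i,L}$, both taken over the admissible pairs $(i,L)$ with $i\ge j$. As usual, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Define

$$\mathcal T^*(\hat V|\tau)=\inf_{j\ge1}\max(\underline\gamma_j,\overline\gamma_j),$$

with the value zero if this is not finite.

**Theorem 3.** *Under (F), for every admissible pair $(j,L)$ such that $B(j)<1/144$ and (H.3)$_j$ holds,*

$$\big|\mathcal T^*(\hat V|\tau)-\gamma\big|\le6\big\{k(\gamma)B(j)+\kappa(\gamma,L)\,\tau(j+2L)\big\}.$$

Thus $\mathcal T^*$ achieves the best trade-off over the position and the length of the window without knowing $B$. This trade-off is also a lower bound.

**Theorem 4.** *For $\gamma^\circ\in\mathbb R$ and $c_0\in(0,1)$ there is $c>0$ with the following property. Let $\tau(\cdot)$ be any error profile. Let $(\bar B(j))_{j\geq1}$ be a non-increasing sequence in $(0,1/144)$ that tends to zero and satisfies $\bar B(j+1)\ge c_0\bar B(j)$. Put*

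$$R=\inf\big\{\bar B(j)+\kappa(\gamma^\circ,L)\,\tau(j+2L):\ (j,L)\text{ admissible}\big\},$$

*and assume $0<R\le\bar B(1)$. Then there are $S_0\in\mathcal{ERV}(\gamma_0)$ and $S_1\in\mathcal{ERV}(\gamma_1)$ such that:*

- *$\gamma_0,\gamma_1\in[\gamma^\circ-2R,\gamma^\circ+2R]$ and $|\gamma_1-\gamma_0|\ge cR$;*
- *$B(j)\le\bar B(j)$ for all $j\geq1$, for both distributions;*
- *$\hat S=S_1$ satisfies (H.3)$_1$ for both distributions.*

Consider the class of all $S$ with index in $[\gamma^\circ-2R,\gamma^\circ+2R]$ and $B\le\bar B$, under (H.3)$_1$. Theorem 3 and Lemma 1 bound the error of $\mathcal T^*$ on this class by $(6k(\gamma^\circ)+8)R$. By Theorem 4, the worst-case error of every functional is at least $cR/2$, even if it knows $\bar B$ and $\gamma^\circ$.

### 2.4 Consistency

Let $(\tau_n(\cdot))$ be a sequence of non-random error profiles. We call a sequence of functionals $\mathcal T_n$ *universally consistent* if $\mathcal T_n(\hat V_n)\to\gamma$ in probability for every $\gamma\in\mathbb R$, every $S\in\mathcal{ERV}(\gamma)$ and every $(\hat S_n)$ that satisfies (H.3)$_1$ for $\tau_n(\cdot)$ with probability tending to one.

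**Corollary 2.** *A universally consistent sequence exists if and only if*

$$\tau_n(t_n)/t_n\to0\quad\text{for some sequence }t_n\to\infty.\tag{5}$$

*In that case $\mathcal T^*(\cdot|\tau_n)$ is universally consistent.*

In other words, tail probabilities down to some $\alpha_n\to0$ only have to be estimated within a factor $\alpha_n^{o(1)}$.

## 3 Applications

### 3.1 Conditional extremes

**(M.1)** The pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, are i.i.d. The density of $X_1$ is continuous and positive at $x_0$, and $S(\cdot|x_0)\in\mathcal{ERV}(\gamma(x_0))$, where $S(\cdot|x)$ is the survival function of $Y_1$ given $X_1=x$.

Write $V_x(t)=S^{\leftarrow}(e^{-t}|x)$, and let $B$ be the bias function of $V_{x_0}$. Let $K$ be a bounded density supported in the unit ball. Let $H_n\to0$ be positive-definite matrices with $N_n=n\det H_n\to\infty$. We use the Nadaraya–Watson estimator

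$$\hat S_n(y)=\frac{\sum_iK(H_n^{-1}(x_0-X_i))\,\mathbb I_{\{Y_i>y\}}}{\sum_iK(H_n^{-1}(x_0-X_i))}.$$

**Corollary 3.** *Under (M.1), let $L_n\ge1$, $0\leq\tau_n=o(L_n)$, $s_n-\tau_n\to\infty$ and $m_n:=N_ne^{-s_n-L_n}\to\infty$. Assume that*

$$V_{x_0}(t-\tau_n)\le V_x(t)\le V_{x_0}(t+\tau_n)\tag{6}$$

*whenever $\|H_n^{-1}(x-x_0)\|\le1$ and $t\in[s_n-1,s_n+L_n+1]$. Then*

$$\mathcal T(\hat V_n|s_n,L_n)-\gamma(x_0)=\mathcal O_{\mathbb P}\Big(B(s_n-\tau_n-1)+\kappa(\gamma(x_0),L_n)\big(\tau_n+m_n^{-1/2}\big)\Big)=o_{\mathbb P}(1).$$

Corollary 1 of [12] requires $S(y|x)/S(y|x_0)$ to tend to one over the support of the kernel, and (6) does not. Suppose for instance that $t^{-1}\ln V_x(t)\to\gamma(x_0)>0$ as $(x,t)\to(x_0,\infty)$, and take $s_n=L_n=\frac13\ln N_n$. Then (6) holds with $\epsilon L_n$ in place of $\tau_n$ for each small $\epsilon>0$ and all large $n$, hence with some $\tau_n=o(L_n)$. The estimator is then consistent for every bandwidth sequence allowed above.

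### 3.2 Contaminated extremes

**(M.2)** The variables $Y_1,\dots,Y_n$ are independent with survival functions $S_1,\dots,S_n$. For some $S\in\mathcal{ERV}(\gamma)$ and a known sequence $\varepsilon_n\to0$, we have $\sup_y|n^{-1}\sum_iS_i(y)-S(y)|\le\varepsilon_n$.

This covers samples in which a proportion $\varepsilon_n$ of the observations have arbitrary distributions. Let $\hat S_n$ be the empirical survival function. Put

$$\tau_n(t)=51\{e^t\ln(t+2)/n\}^{1/2}+6\varepsilon_ne^t$$

when this is at most one, and $\tau_n(t)=\infty$ otherwise.

**Corollary 4.** *Let $C,\beta>0$.*

*(i) Under (M.2), if $B(j)\le Ce^{-\beta j}$ for all large $j$, then*

$$\mathcal T^*(\hat V_n|\tau_n)-\gamma=\mathcal O_{\mathbb P}\Big((\ln\ln n/n)^{\beta/(2\beta+1)}+\varepsilon_n^{\beta/(\beta+1)}\Big).$$

*(ii) Let $\gamma^\circ\in\mathbb R$ and $\varepsilon_n>0$. There is $c>0$ such that, for large $n$, one i.i.d. sample satisfies (M.2) for two survival functions $S$ with $B(j)\le Ce^{-\beta j}$ for all $j\geq1$. Their indices tend to $\gamma^\circ$ and differ by at least $c\,\varepsilon_n^{\beta/(\beta+1)}$.*

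The estimator uses neither $\beta$, nor $C$, nor the sign of $\gamma$. The first term in (i) is the adaptive rate found in [4] for uncontaminated heavy-tailed samples. By (ii), the second term cannot be improved.

### 3.3 Heteroscedastic extremes

**(M.3)** The variables $Y_1,\dots,Y_n$ are independent with survival functions $S_1,\dots,S_n$. For some $S\in\mathcal{ERV}(\gamma)$ and an unknown constant $\tau>0$, we have $e^{-\tau}S\le S_i\le e^\tau S$ for all $i$.

In [10, 12] the ratios $S_i/S$ converge to the values of a continuous positive function, which permits faster rates. Here they are only bounded, and the average distribution need not lie in any domain of attraction. An example is a sample from $S$ in which each value $y$ is retained with an unknown probability $\pi(y)\ge e^{-\tau}$.

Fix a non-negative function $b(t)\to0$. Let $\mathcal P(\gamma)$ be the set of $S\in\mathcal{ERV}(\gamma)$ such that $V$ is $(\gamma,0,b(t))$-regular on $[t,\infty)$ for every $t\ge1$. It contains the generalized Pareto distributions of index $\gamma$. Let $\hat S_n$ be the empirical survival function and put

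$$\hat\gamma_n=\mathcal T\big(\hat V_n\,\big|\sqrt{\ln n},\ \ln n-2\sqrt{\ln n}\big).$$

**Corollary 5.** *Let $0<\epsilon<\tau$. The suprema below are over $\gamma\in\mathbb R$, $S\in\mathcal P(\gamma)$ and $S_1,\dots,S_n$ satisfying (M.3).*

*(i) $\ \sup\mathbb P\big(|\hat\gamma_n-\gamma|>(\tau+\epsilon)\,\kappa(\gamma,\ln n)\big)\to0$.*

*(ii) For every sequence of estimators $\tilde\gamma_n$,*

$$\liminf_{n\to\infty}\ \sup\mathbb P\big(|\tilde\gamma_n-\gamma|>(\tau-\epsilon)\,\kappa(\gamma,\ln n)\big)\ge1/2.$$

*This remains true if $S$ is generalized Pareto, $S_1=\dots=S_n$, and $\gamma$ is restricted to a neighbourhood of any given point.*

The local minimax error is therefore equivalent to $2|\gamma|\tau/\ln n$ at $\gamma\ne0$, and to $16\tau/(\ln n)^2$ at $\gamma=0$. In this model the constant of Theorem 1 is optimal among all estimators.

## 4 Illustration

**An oscillating tail** – Let $S(y)=1/y$ and $S_i(y)=y^{-1}\exp(\tau\sin\ln y)$ for $y\ge1$, with $0<\tau\le1$. The sampled distribution has infinite mean and is not regularly varying, so it lies in no domain of attraction. The heteroscedastic and heterogeneous models of [10, 11, 12] exclude it. Corollary 5 gives $|\hat\gamma_n-1|\le(2\tau+o_{\mathbb P}(1))/\ln n$.

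**The exponential distribution** – Here $V(t)=t$, and (A.1) forces $\tau_n\ln(1/\alpha_n)\to\infty$. For an i.i.d. sample with $n\alpha_n\to\infty$, the rate guaranteed by [12] is thus slower than $1/\ln n$. Theorem 1 with $A=b=0$, together with Lemma 4, gives $(n\alpha_n)^{-1/2}$. This particular gain comes from location invariance and is shared by Pickands' estimator.

**Comparison with a Pickands ratio** – On the same window one could use

$$\frac2L\ln\frac{\hat V(s+L)-\hat V(s+L/2)}{\hat V(s+L/2)-\hat V(s)}.$$

Take $V=h_\gamma$ and differentiate with respect to the three levels. To first order in $\tau$, the worst-case error under (H.2) is $4\tau|\gamma|\coth(|\gamma|L/4)/L$. This has the optimal order and agrees with $\kappa(\gamma,L)\tau$ at $\gamma=0$. It becomes twice the optimum as $|\gamma|L\to\infty$.

## 5 Conclusion

The worst-case cost of passing from a survival function estimator to the extreme value index is governed by the coefficient $\kappa(\gamma,L)$. It yields a sharp bound on a given window, a rate-optimal choice of the window, and the exact condition (5) for universal consistency.

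Theorems 2 and 4 concern the worst case over errors of a given size. We do not claim minimal asymptotic variance in a particular sampling model. The functional $\mathcal T^*$ needs an error profile, and the numerical constants $18$, $144$ and $51$ have not been tuned for moderate samples.

## 6 Proofs

### 6.1 Preliminary results

The first lemma compares the functions $Q_x$. For $x\le x'$, let $r(x,x')=\max_{p\in[0,1]}\{Q_{x'}(p)-Q_x(p)\}$.

**Lemma 1.** *The function $Q_x(p)$ is non-decreasing in $x$, and the following hold.*

*(i) The function $k$ is even, non-decreasing on $[0,\infty)$ and $9$-Lipschitz. The ratio $k(x)/x$ is non-increasing on $(0,\infty)$, and $\max(8,|x|)\le k(x)\le9\max(1,|x|)$.*

*(ii) For $x<x'$,*

$$r(x,x')\ge\frac{x'-x}{\min\{k(x),k(x')\}+9(x'-x)}.$$

*(iii) If $d\ge0$ and $x_\pm=x\pm k(x)d/(1+9d)$, then $r(x_-,x_+)\le2d$.*

Part (i) has the following consequences:

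$$|\kappa(\gamma,L)-\kappa(\gamma',L)|\le18|\gamma-\gamma'|/L,\tag{7}$$

$$L\kappa(\gamma,L)\text{ is non-increasing in }L,\qquad L^2\kappa(\gamma,L)\text{ is non-decreasing in }L.\tag{8}$$

In particular, $\kappa(\gamma,L)\le2k(\gamma)/L$ for $L\ge1$.

**Proof of Lemma 1** – Write $p=e^\theta/(1+e^\theta)$ and $\lambda(z)=e^z/(1+e^z)^2$. The function $\lambda$ is even, decreases on $[0,\infty)$ and satisfies $|(\ln\lambda)'|\le1$. If $\Phi(x)=\ln(1-p+pe^x)$, then $\Phi''(x)=\lambda(\theta+x)$ and $Q_x(p)=\int_0^1\Phi'(vx)dv$. Hence

$$f(x,\theta):=\partial_xQ_x(p)=\int_0^1v\,\lambda(\theta+vx)\,dv>0.\tag{9}$$

For $x\ne0$ and $u=Q_x(p)$, direct differentiation also gives

$$f(x,\theta)=\frac{\Phi'(x)-u}{x}=\frac{P_{-x}(u)-u}{x}.\tag{10}$$

The last expression is strictly concave in $u$ and vanishes at $0$ and $1$. It is maximal when $e^{xu}=q(x)$, and its value there is $1/k(x)$. Since $f(0,\theta)=\lambda(\theta)/2$ has maximum $1/8$, we obtain

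$$\max_\theta f(x,\theta)=1/k(x),\qquad x\in\mathbb R.\tag{11}$$

Two further inequalities follow from (9):

$$f(z,\theta)\ge e^{-|z-x|}f(x,\theta)\quad(x,z\in\mathbb R),\qquad z^2f(z,\theta)\ge x^2f(x,\theta)\quad(0\le x\le z).\tag{12}$$

The second holds because $z^2f(z,\theta)=\int_0^zw\lambda(\theta+w)dw$.

(i) By (9), $f(-x,-\theta)=f(x,\theta)$, and $f(\mu x,\mu\theta)\ge f(x,\theta)$ for $\mu\in[0,1]$. So $k$ is even, is non-decreasing on $[0,\infty)$, and is at least $8$.

For $x>0$, (10) gives $x/k(x)=\max_{u\in[0,1]}\{P_{-x}(u)-u\}$. This is at most one. It is non-decreasing in $x$, because $P_{-x}$ is the inverse of $Q_{-x}$. As $k(1)=8.11\ldots<9$, the bounds on $k$ follow.

For $0\le x\le z\le1$, (11) and (12) give $k(z)-k(x)\le k(z)(1-e^{x-z})\le9(z-x)$. For $1\le x\le z$, we have $k(z)-k(x)\le(z-x)k(x)/x\le9(z-x)$. This proves the Lipschitz property.

(ii) Put $\Delta=x'-x$. For every $\theta$ we have $r(x,x')\ge\int_x^{x'}f(z,\theta)dz$. We also use $1-e^{-\Delta}\ge\Delta/(1+\Delta)$.

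If $x\ge0$, choose $\theta$ attaining the maximum in (11). The two inequalities in (12) give, respectively,

$$r(x,x')\ge\frac{\Delta}{k(x)(1+\Delta)}\quad\text{if }x\le1,\qquad r(x,x')\ge\frac{\Delta}{k(x)(1+\Delta/x)}\quad\text{if }x\ge1.$$

By (i), both bounds are at least $\Delta/(k(x)+9\Delta)$, and $k(x)\le k(x')$. The case $x'\le0$ follows from the identity $Q_{-x}(p)=1-Q_x(1-p)$.

If $x<0<x'$, take $\theta=0$. Then $f(z,0)\ge e^{-|z|}/8$, so

$$r(x,x')\ge\frac{(1-e^x)+(1-e^{-x'})}8\ge\frac{1-e^{-\Delta}}8\ge\frac{\Delta}{8+8\Delta}.$$

This suffices because $k\ge8$.

(iii) On $[x_-,x_+]$, the Lipschitz property gives $k\ge k(x)/(1+9d)$. By (11), $r(x_-,x_+)\le\int_{x_-}^{x_+}dz/k(z)\le2d$. ∎

The next lemma is the main step towards Theorem 1.

**Lemma 2.** *Let $W$ be non-decreasing and $(\gamma,A,\delta)$-regular on $[s,s+L]$, with $\delta<L/36$. Then $|\mathcal T(W|s,L)-\gamma|$ is at most the right-hand side of (4).*

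**Proof of Lemma 2** – Let $G\in\mathcal G(\gamma,A)$ be given by the regularity of $W$, and put $d=2\delta/L<1/18$. Since $W(s+L)\ge G(s+L-\delta)>G(s+\delta)\ge W(s)$, the function $\Pi$ is well defined.

*Step 1. With $\bar x=(\gamma+A)L$ and $\underline x=(\gamma-A)L$, we have $D^+(\bar x)\le d$ and $D^-(\underline x)\le d$.*

For $v\in\mathbb R$, let

$$g_\pm(v)=\frac{G(s\pm\delta+vL)-G(s\pm\delta)}{G(s\pm\delta+L)-G(s\pm\delta)}.$$

These functions are increasing and fix $0$ and $1$. Take $u\in[0,1]$ and $p=\Pi(u)$, so that $W(s+uL)=(1-p)W(s)+pW(s+L)$. Bounding each value of $W$ by means of $G$ yields

$$g_+(u-d)\le p\le g_-(u+d).$$

The derivative of $Q_x$ is a positive multiple of $e^{-xQ_x}$. Since $g_+'(v)e^{-\bar xv}$ is non-increasing, $g_+\circ Q_{\bar x}$ is concave on $[0,1]$. It fixes $0$ and $1$, so $g_+(Q_{\bar x}(p))\ge p$, and therefore $u-d\le Q_{\bar x}(p)$. In the same way $g_-\circ Q_{\underline x}$ is convex, so $g_-(Q_{\underline x}(p))\le p$ and $Q_{\underline x}(p)\le u+d$.

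*Step 2. For $x<x'$, we have $r(x,x')\le D^+(x)+D^-(x')$.*

Fix $p\in[0,1]$ and let $u=\sup\{v\in[0,1]:\Pi(v)\le p\}$. For $v<u$ we have $v-Q_x(p)\le v-Q_x(\Pi(v))\le D^+(x)$. Hence $u-Q_x(p)\le D^+(x)$, an inequality that is trivial if $u=0$. Letting $v$ decrease to $u$ gives in the same way $Q_{x'}(p)-u\le D^-(x')$, which is trivial if $u=1$. It remains to add the two inequalities.

*Step 3. For all $x,x'\in\mathbb R$,*

$$x'-k(x')\,\omega(D^-(x'))\le x+k(x)\,\omega(D^+(x)).\tag{13}$$

We may assume that $\Delta=x'-x>0$, and that $d_1=D^+(x)$ and $d_2=D^-(x')$ are smaller than $1/18$. Let $m=\min\{k(x),k(x')\}$. Step 2 and Lemma 1(ii) give $\Delta\le(d_1+d_2)(m+9\Delta)$. Thus $\Delta\le m\,\phi(d_1+d_2)$, where $\phi(y)=y/(1-9y)$. By convexity,

$$\phi(d_1+d_2)\le\tfrac12\phi(2d_1)+\tfrac12\phi(2d_2)=\omega(d_1)+\omega(d_2),$$

which proves (13).

*Step 4. Conclusion.* Take $x=\bar x$ in (3) and $x'=\underline x$ in (13). By Step 1, the infimum in (3) is finite and

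$$\underline x-k(\underline x)\,\omega(d)\le L\,\mathcal T(W|s,L)\le\bar x+k(\bar x)\,\omega(d).$$

Both $k(\underline x)$ and $k(\bar x)$ are at most $k(\gamma L)+9AL$. Therefore

$$|\mathcal T(W|s,L)-\gamma|\le A\{1+9\omega(d)\}+\frac{k(\gamma L)\,\omega(d)}L\le\frac{A+\kappa(\gamma,L)\delta}{1-18d}.\qquad∎$$

The third lemma is a form of the classical approximation of a tail by a von Mises tail.

**Lemma 3.** *If $S\in\mathcal{ERV}(\gamma)$, then $B(t)\to0$ as $t\to\infty$.*

**Proof of Lemma 3** – Fix $b>0$ and a smooth density $\varphi$ supported in $[-b,b]$. For $t>b$, put $G(t)=\int V(t+u)\varphi(u)du$. Then $G(t-b)\le V(t)\le G(t+b)$ for $t>2b$.

By monotonicity, the convergence in (1) is locally uniform. Hence, for $m=1,2$,

$$\frac{G^{(m)}(t)}{a(e^t)}=(-1)^m\int\frac{V(t+u)-V(t)}{a(e^t)}\,\varphi^{(m)}(u)\,du\longrightarrow\int h_\gamma^{(m)}(u)\varphi(u)\,du.$$

Since $h_\gamma'>0$ and $h_\gamma''=\gamma h_\gamma'$, we have $G'>0$ and $|G''/G'-\gamma|\le b$ beyond some $t_0>b$. Redefine $G$ on $(-\infty,t_0)$ as the $C^1$ continuation with $(\ln G')'=\gamma$. Then $G\in\mathcal G(\gamma,b)$, and so $B(t_0+b)\le2b$. ∎

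The last lemma supplies (H.2) and (H.3) in the applications. Let $Y_1,\dots,Y_n$ be independent, and let $w_i\in[0,1/N]$ be non-random weights with sum one. Put $\hat S(y)=\sum_iw_i\mathbb I_{\{Y_i>y\}}$, $\bar S=\mathbb E\hat S$ and $\bar V(t)=\bar S^{\leftarrow}(e^{-t})$.

**Lemma 4.** *For an integer $j\ge1$ and $\zeta\in(0,1]$, with probability at least $1-4\exp(-\zeta^2Ne^{-j}/1300)$,*

$$\bar V(t-\zeta)\le\hat V(t)\le\bar V(t+\zeta)\tag{14}$$

*for all $t\in[j,j+1]$. Consequently, the probability that (14) holds on all of $[1,T]$ tends to one as $\zeta^2Ne^{-T}\to\infty$, uniformly in the distributions and the weights.*

**Proof of Lemma 4** – Let $U_i=\bar S(Y_i)+\xi_i\{\bar S(Y_i-)-\bar S(Y_i)\}$, where the $\xi_i$ are uniform on $(0,1)$ and independent of each other and of the data. This is the distributional transform [21] associated with $\bar S$: applied to a variable $Y$ with survival function $\bar S$, it gives a uniform $U$ with $Y=\bar S^{\leftarrow}(U)$ almost surely. Apply it to the mixture of the laws of the $Y_i$ with weights $w_i$, and use (2). Almost surely $\hat S=F\circ\bar S$, where

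$$F(u)=\sum_iw_i\mathbb I_{\{U_i<u\}},\qquad\mathbb EF(u)=u\quad(0\le u\le1).$$

Put $u_0=e^{1-j}$, $Z=\sup_{0\leq u\le u_0}|F(u)-u|$ and $v_i=Nw_i\le1$. Let $\sigma_i$ be independent random signs and let $0<\nu\le1/\sqrt2$. Then

$$\mathbb Ee^{\nu NZ}\le\mathbb E\exp\Big(2\nu\sup_{u\le u_0}\Big|\sum_i\sigma_iv_i\mathbb I_{\{U_i<u\}}\Big|\Big)\le4\,\mathbb E\exp\Big(2\nu^2\sum_iv_i\mathbb I_{\{U_i<u_0\}}\Big)\le4e^{4\nu^2Nu_0}.$$

The first inequality is symmetrization. For the second, condition on the $U_i$ and order them. The supremum is then at most the largest absolute partial sum of independent symmetric terms. We use Lévy's maximal inequality, $\cosh z\le e^{z^2/2}$ and $v_i^2\le v_i$. The third uses independence and $e^z-1\le2z$ on $[0,1]$.

Take $x=\zeta/(2e^2)$ and $\nu=x/8$. Markov's inequality gives

$$\mathbb P(Z\ge xu_0)\le4e^{-x^2Nu_0/16}=4\exp\{-\zeta^2Ne^{-j}/(64e^3)\},$$

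and $64e^3<1300$.

Suppose now that $Z<xu_0$. For $t\in[j,j+1]$ and $\alpha=e^{-t}$, we have $Z<\alpha\zeta/2$ and $\alpha e^\zeta\le u_0$. Since $1-e^{-\zeta}\ge\zeta/2$, it follows that $F(\alpha e^{-\zeta})\le\alpha<F(\alpha e^\zeta)$. Thus $\hat S(y)\le\alpha$ at $y=\bar V(t+\zeta)$, and $\hat S(y)>\alpha$ for $y<\bar V(t-\zeta)$. This is (14). The last assertion follows by summing the failure probabilities over $j\le T$. ∎

### 6.2 Proofs of main results

**Proof of Theorem 1** – Let $G$ be given by (H.1). For $t\in[s,s+L]$,

$$G(t-\tau-b)\le V(t-\tau)\le\hat V(t)\le V(t+\tau)\le G(t+\tau+b).$$

Hence $\hat V$ is $(\gamma,A,\delta)$-regular on the window, and Lemma 2 applies. ∎

**Proof of Theorem 2** – Take $x_\pm$ from Lemma 1(iii), with $x=\gamma^\circ L$ and $d=2\delta/L$. Then $x_\pm/L=\gamma^\circ\pm(\Delta-A)$ and

$$0\le L(Q_{x_+}-Q_{x_-})\le4\delta\quad\text{on }[0,1].\tag{15}$$

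Let $G_\pm(t)=P_{x_\pm}((t-s\pm\delta)/L)$ for $t\le s+L+\delta$. Continue $G_\pm$ beyond this point as a $C^1$ function with $(\ln G_\pm')'=\gamma^\circ\pm\Delta$. Then $G_\pm\in\mathcal G(\gamma^\circ\pm\Delta,A)$.

On $[s,s+L]$, define $\hat V$ as the inverse of $p\mapsto s+L\{Q_{x_+}(p)+Q_{x_-}(p)\}/2$. Set $\hat V=0$ on $(0,s]$ and $\hat V=1$ on $[s+L,\infty)$. For $t$ in the window and $p=\hat V(t)$, (15) gives

$$G_\pm^{-1}(p)-t=\pm\big[L\{Q_{x_+}(p)-Q_{x_-}(p)\}/2-\delta\big]\in[-\delta,\delta].$$

Thus $G_\pm(t-\delta)\le\hat V(t)\le G_\pm(t+\delta)$ on the window.

For $t>0$, let $V_\pm(t)$ be the median of $G_\pm(t-b)$, $\hat V(t)$ and $G_\pm(t+b)$. The functions $V_\pm$ and $\hat V$ are continuous and non-decreasing, so they correspond to survival functions $S_\pm$ and $\hat S$. Condition (H.1) holds by construction. For large $t$ we have $V_\pm(t)=G_\pm(t-b)$, so $S_\pm\in\mathcal{ERV}(\gamma^\circ\pm\Delta)$. For $t$ in the window,

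$$V_\pm(t+\tau)\ge\min\{\hat V(t+\tau),G_\pm(t+\delta)\}\ge\hat V(t),$$

$$V_\pm(t-\tau)\le\max\{\hat V(t-\tau),G_\pm(t-\delta)\}\le\hat V(t),$$

which is (H.2).

Finally, (7) gives $A+\kappa(\gamma^\circ\pm\Delta,L)\delta\le\Delta(1+36\delta/L)$. This proves the last assertion. ∎

**Proof of Corollary 1** – Put $s_n=\ln(1/\alpha_n)$, $L=\ln(1/\eta)$ and $G_n(t)=V(s_n)+a(1/\alpha_n)h_\gamma(t-s_n)$. The derivative of $h_\gamma$ is bounded away from zero on compact sets. So for some $C$, all large $n$ and all $t-s_n$ in a neighbourhood of $[0,L]$,

$$G_n(t-C\tau_n)\le V(t)\le G_n(t+C\tau_n).$$

Let $\zeta_n\to0$ with $\zeta_n/\tau_n\to\infty$, and put $y_n^\pm(t)=G_n(t\pm2\zeta_n)$. For large $n$ and all $t\in[s_n,s_n+L]$, we have $y_n^+(t)\ge V(t+\zeta_n)$ and $y_n^-(t)<V(t-\zeta_n)$. By (2),

$$S(y_n^+(t))\le e^{-t-\zeta_n},\qquad S(y_n^-(t))>e^{-t+\zeta_n}.$$

Condition (A.2) applies to $y_n^\pm$, with $u=e^{s_n-t}$. Hence, with probability tending to one, $\hat S_n(y_n^+(t))\le e^{-t}<\hat S_n(y_n^-(t))$ on the whole window.

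On this event $\hat V_n$ is $(\gamma,0,2\zeta_n)$-regular on the window. For large $n$, Lemma 2 bounds the error by $4\kappa(\gamma,L)\zeta_n$. Since $\zeta_n/\tau_n$ may diverge arbitrarily slowly, the error is $\mathcal O_{\mathbb P}(\tau_n)$. ∎

**Proof of Theorem 3** – Let $(i,L')$ be admissible with $i\ge j$. Write

$$E=|\hat\gamma_{i,L'}-\gamma|,\quad\tau'=\tau(i+2L'),\quad\kappa'=\kappa(\gamma,L'),\quad\hat\kappa=\kappa(\hat\gamma_{i,L'},L'),\quad M=4k(\gamma)B(j).$$

Take $A$ and $b$ with $A+b<1/144$ such that $V$ is $(\gamma,A,b)$-regular on $[j,\infty)$. Conditions (H.1) and (H.2) hold on the window $[i+L',i+2L']$ with error $\tau'$, and $b+\tau'\le L'/72$. Apply Theorem 1, use $\kappa'\le2k(\gamma)$, and let $A+b$ tend to $B(j)$. This gives

$$E\le M+2\kappa'\tau'.$$

By (7) and admissibility, $|\hat\kappa-\kappa'|\tau'\le E/8$. Therefore $E\le\frac43M+3\hat\kappa\tau'$, so that

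$$\gamma^-_{i,L'}\le\gamma+\tfrac43M,\qquad\gamma^+_{i,L'}\ge\gamma-\tfrac43M.\tag{16}$$

Moreover,

$$|\gamma^\pm_{i,L'}-\gamma|\le\tfrac{11}8E+3\kappa'\tau'\le\tfrac{11}8M+\tfrac{23}4\kappa'\tau'.\tag{17}$$

Let $\rho$ be the bound claimed in the theorem. Then $\frac43M\le\rho$, and (17) gives $|\gamma^\pm_{j,L}-\gamma|\le\rho$.

By (16), $\underline\gamma_j\le\gamma+\rho$. Also $\overline\gamma_j\le\gamma^+_{j,L}\le\gamma+\rho$. So the infimum defining $\mathcal T^*$ is at most $\gamma+\rho$.

For $i\le j$ we have $\underline\gamma_i\ge\gamma^-_{j,L}\ge\gamma-\rho$. For $i\ge j$, (16) gives $\overline\gamma_i\ge\gamma-\rho$. So the infimum is at least $\gamma-\rho$. ∎

**Proof of Theorem 4** – Let $j^*$ be the smallest integer with $\bar B(j^*)\le R/2$. Then $j^*\ge2$ and

$$\bar B(j)\ge c_0^4R/2\qquad\text{for }j\le j^*+3.\tag{18}$$

For each integer $L\ge1$, either $(j^*,L)$ is not admissible or $\kappa(\gamma^\circ,L)\tau(j^*+2L)\ge R/2$. Put $t_1=j^*+2$. For $v\ge0$, apply this alternative with $L=1+\lfloor v/2\rfloor$. Since $L\geq v/2$ and $j^*+2L\le t_1+v$,

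$$\tau(t_1+v)\ge\min\Big\{\frac v{288},\frac{R}{2\kappa(\gamma^\circ,L)}\Big\}.$$

Let $c_1=c_0^4/\{36k(\gamma^\circ)\}$. By Lemma 1(i), $c_1\le1/288$ and $(1+|\gamma^\circ|)c_1\le c_0^4/2$. Using $R<1$, $\kappa(\gamma^\circ,L)\le2k(\gamma^\circ)/L$ and $\kappa(0,L)=16/L^2$, we get

$$\tau(t_1+v)\ge c_1Rv\quad\text{if }\gamma^\circ\ne0,\qquad\tau(t_1+v)\ge c_1\min(v,Rv^2)\quad\text{if }\gamma^\circ=0.\tag{19}$$

We take $V_0=h_{\gamma_0}$ and $V_1=V_0\circ\psi$, where $\psi$ is $C^1$ and $\psi(t)=t$ for $t\le t_1$. Then $(\ln V_1')'=\gamma_0\psi'+\psi''/\psi'$ almost everywhere.

*Case $\gamma^\circ\ne0$.* Let $\gamma_0=\gamma^\circ$, $\gamma_1=\gamma^\circ(1+c_1R)$ and $\psi'(t_1+v)=1+c_1R\min(v,1)$. Then $0\le\psi(t_1+v)-t_1-v\le c_1Rv$. The function $(\ln V_1')'$ stays within $(1+|\gamma^\circ|)c_1R$ of $\gamma_1$, and it equals $\gamma_1$ beyond $t_1+1$.

*Case $\gamma^\circ=0$.* Let $\gamma_0=R$ and $\gamma_1=R(1+c_1)$. Beyond $t_1$, let $\psi$ solve $\psi''=R\psi'(1+c_1-\psi')$ with $\psi'(t_1)=1$. Then $1\le\psi'\le1+c_1$ and $\psi''\le2c_1R$. Hence $0\le\psi(t_1+v)-t_1-v\le c_1\min(v,Rv^2)$. The function $(\ln V_1')'$ equals $\gamma_1-c_1R$ before $t_1$ and $\gamma_1$ after $t_1$.

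In both cases the bias function of $S_0$ is zero. That of $S_1$ is at most $c_0^4R/2$ and vanishes from $j^*+3$ on, so it is bounded by $\bar B$ in view of (18). By (19),

$$t\le\psi(t)\le t+\tau(t),\qquad t>0.\tag{20}$$

Thus $\hat V=V_1$ satisfies (H.3)$_1$ for both distributions. Both indices lie within $2R$ of $\gamma^\circ$. They differ by $c_1|\gamma^\circ|R$ in the first case and by $c_1R$ in the second. ∎

**Proof of Corollary 2** – Assume (5) and take $j=L=\lfloor t_n/3\rfloor$. Then $\tau_n(j+2L)=o(L)$, so this pair is admissible for large $n$. By Lemma 3 and (8), the bound in Theorem 3 tends to zero.

Now suppose that (5) fails. If $\inf_{t\ge m}\tau_n(t)/t$ tended to zero for every $m$, a diagonal argument would give (5). So there are $m,c>0$ and an infinite set of indices $n$ for which $\tau_n(t)\ge ct$ for all $t\ge m$.

Let $V_0(t)=e^t$ and $V_1(t)=\exp\{t+c\max(t-m,0)\}$, whose extreme value indices are $1$ and $1+c$. Take $\hat V_n=V_1$ for $n$ in this set, and let $\hat V_n$ be the true function for the other $n$. Then (H.3)$_1$ holds whether the truth is $V_0$ or $V_1$. Along the infinite set, $\mathcal T_n(V_1)$ cannot converge to both $1$ and $1+c$. ∎

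**Proof of Corollary 3** – The variable $N_n^{-1}\sum_iK(H_n^{-1}(x_0-X_i))$ has variance $\mathcal O(1/N_n)$, and its mean tends to the density at $x_0$. So for some $C$, all the weights are at most $C/N_n$ with probability tending to one.

Apply Lemma 4 conditionally on the $X_i$, with $T=s_n+L_n$ and $\zeta=Mm_n^{-1/2}$. For large $M$, (14) holds on the window with limiting probability arbitrarily close to one.

The function $\bar V$ lies between the smallest and the largest $V_{X_i}$ with positive weight. By (6), condition (H.2) then holds with $\tau=\tau_n+\zeta$. Condition (H.1) holds with $A+b$ arbitrarily close to $B(s_n-\tau_n-1)$, which tends to zero. Theorem 1 and the bound $\kappa(\gamma,L_n)\le2k(\gamma)/L_n$ complete the proof. ∎

**Proof of Corollary 4** – (i) Let $\bar S=n^{-1}\sum_iS_i$. Since $|\bar S-S|\le\varepsilon_n$, (2) gives

$$V(t-2\varepsilon_ne^t)\le\bar V(t)\le V(t+2\varepsilon_ne^t)\qquad\text{whenever }\varepsilon_ne^t\le1/2.$$

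Apply Lemma 4 on each interval $[i,i+1]$ with $i\ge j$ and $\tau_n(i)\le1$, taking $\zeta=51\{e^i\ln(i+2)/n\}^{1/2}$. As $2e<6$, condition (H.3)$_j$ holds with probability at least $1-4\sum_{i\ge j}i^{-2}$.

Let $R_n$ be the claimed rate and $j_n=\lceil\beta^{-1}\ln(1/R_n)\rceil$. Then $j_n\to\infty$, $j_n=\mathcal O(\ln n)$ and $B(j_n)=\mathcal O(R_n)$. Furthermore,

$$\tau_n(j_n+2)=\mathcal O\Big(\{R_n^{-1/\beta}\ln\ln n/n\}^{1/2}+\varepsilon_nR_n^{-1/\beta}\Big)=\mathcal O(R_n).$$

Theorem 3 with the pair $(j_n,1)$ gives the result.

(ii) We may assume $C<1/144$. Use Theorem 4 with $\bar B(j)=Ce^{-\beta j}$ and $\tau(t)=\varepsilon_ne^t$. Since $\kappa(\gamma^\circ,L)e^{2L}\ge16$, we have $R\ge\inf_j(Ce^{-\beta j}+16\varepsilon_ne^j)$. Taking $L=1$ gives a matching upper bound, so $R$ is of order $\varepsilon_n^{\beta/(\beta+1)}$.

Let $S_0$ and $S_1$ be the two survival functions built in the proof of that theorem. The functions $V_0$ and $V_1$ have the same range on $(0,\infty)$. At $y=V_1(t)$, (20) gives $S_1(y)-S_0(y)=e^{-t}-e^{-\psi(t)}\in[0,\varepsilon_n]$. An i.i.d. sample from $S_1$ therefore satisfies (M.2) for both $S=S_0$ and $S=S_1$. ∎

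**Proof of Corollary 5** – (i) Write $s_n=\sqrt{\ln n}$ and $L_n=\ln n-2s_n$. Under (M.3), (2) gives $V(t-\tau)\le\bar V(t)\le V(t+\tau)$ for all $t$. Apply Lemma 4 with $T=\ln n-s_n$ and $\zeta=e^{-s_n/4}$. It shows that (H.2) holds with error $\tau+\zeta$, with probability tending to one uniformly over the model.

Condition (H.1) holds with $A=0$ and $b=b(s_n-\tau-1)\to0$. Theorem 1 bounds the error by $(\tau+o(1))\kappa(\gamma,L_n)$, uniformly. By (8), $\kappa(\gamma,L_n)\le(\ln n/L_n)^2\kappa(\gamma,\ln n)$, and (i) follows.

(ii) Fix $\gamma^\circ$ and let $L=\ln n+\ln\ln n$. Take $x_\pm$ as in (15), with $\delta=\tau$. Let $S_\pm$ be the generalized Pareto survival functions given by

$$V_+(t)=P_{x_+}(t/L),\qquad V_-(t)=P_{x_-}((t-2\tau)/L).$$

Their indices are $\gamma_\pm=x_\pm/L$. On $[0,1]$ we have $-\ln S_+=LQ_{x_+}$ and $-\ln S_-=LQ_{x_-}+2\tau$. On $(-\infty,0]$ we have $S_+=1$ and $e^{-2\tau}\le S_-\le1$. With (15), this gives $|\ln(S_+/S_-)|\le2\tau$ on $(-\infty,1]$.

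Define survival functions $S_\pm^*$ by

$$S_\pm^*(y)=\sqrt{S_+(y)S_-(y)}\quad(y\le1),\qquad S_\pm^*(y)=e^{-L-\tau}\,\frac{S_\pm(y)}{S_\pm(1)}\quad(y>1).$$

They satisfy $e^{-\tau}S_\pm\le S_\pm^*\le e^\tau S_\pm$, so an i.i.d. sample from $S_\pm^*$ obeys (M.3) with $S=S_\pm$. The two laws agree on $(-\infty,1]$ and give mass $e^{-L-\tau}$ to $(1,\infty)$. The total variation distance between the two samples is therefore at most $ne^{-L}=1/\ln n$.

By (7) and (8),

$$\gamma_\pm=\gamma^\circ\pm(\tau+o(1))\,\kappa(\gamma^\circ,\ln n),\qquad\kappa(\gamma_\pm,\ln n)\sim\kappa(\gamma^\circ,\ln n).$$

For large $n$, the two closed intervals with centres $\gamma_\pm$ and radii $(\tau-\epsilon)\kappa(\gamma_\pm,\ln n)$ are thus disjoint. The two error probabilities of any estimator then sum to at least $1-1/\ln n$. ∎
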